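# Identifiability of Phase Locked Matrix Factorization With Several Oscillations and More Sources Than Sensors

Claude

*Autonomous unpublished manuscript*

***Abstract*—We determine when generic synchronous sources can be separated from noiseless, real, instantaneous mixtures. The $N\ge2$ sources form $K$ clusters. Phase lags are constant inside a cluster, and each cluster follows its own unknown oscillation. For $P\ge2$ sensors, we prove that generic mixtures are identifiable from finitely many samples if and only if every cluster has between $2$ and $P$ sources and $N+K\le2P-1$. In that case $NP-K+1$ samples determine the clusters, the mixing matrix, and the sources. This number is within one of optimal when $N+K=2P-1$. For $P\ge4$, the largest number of generically separable sources is therefore exactly $2P-3$. The identifiability theorem of Almeida, Vigário, and Bioucas-Dias concerns one cluster, with $N\le P$ and full-rank factors. We show that it needs a further hypothesis, and give a necessary and sufficient condition for that case.**

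***Index Terms*—Identifiability, matrix factorization, phase-locking, source separation, underdetermined mixtures.**

## I. Introduction

In blind source separation, $P$ sensors record a mixture $y(t)=Ms(t)$ of $N$ signals, and both $M$ and $s(t)$ must be inferred from the recordings. This requires some structure. Independent component analysis (ICA) obtains it from statistical independence [2]. Oscillating systems such as the brain often produce signals whose phases are locked [3], and these signals are strongly dependent.

Almeida, Vigário, and Bioucas-Dias [1] used the locking itself as the structure. In their phase locked matrix factorization (PLMF), all sources share one unknown oscillation and differ by their amplitudes and by constant phase lags. Their main theorem [1, Th. 4] asserts uniqueness when $M$ has full column rank, the amplitude matrix is nonnegative with full row rank, and the lags are distinct modulo $\pi$. Several synchronous clusters had been treated algorithmically in [4], for square $M$, by first splitting the clusters with time-lagged correlations.

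Results for more sources than sensors rest on other assumptions. Underdetermined ICA can identify a mixing matrix with on the order of $P^2$ columns [5], but it needs independence and does not determine the source samples. Treating $\mathbb C^P$ as $\mathbb R^{2P}$ roughly doubles the number of constant-phase signals that an array with a known response can resolve [6]. The generic uniqueness theorem of Domanov and De Lathauwer [7] covers many deterministic source models, with separately parametrized sources and a mixing matrix of full column rank. We know of no identifiability theorem for several unknown oscillations, or for synchronous sources with $N>P$.

This paper settles generic identifiability in the noiseless model for every number of sensors and all cluster sizes. For $P,N\ge2$, it holds exactly when every cluster has between $2$ and $P$ sources and $N+K\le2P-1$. Thus neither a single oscillation nor full column rank is needed. We assume no independence, nonnegativity, or temporal smoothness, and the clusters need not be known. We also give a counterexample to [1, Th. 4] as printed, and an exact criterion that replaces it.

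Section II sets up the model. Section III states the theorems, which are proved in the appendices. Section IV discusses their scope, and Section V concludes.

## II. Background

### A. Model

Let $P,N\ge2$. The sources are partitioned into nonempty clusters $C_1,\dots,C_K$, of sizes $n_1\ge\dots\ge n_K$. For $t=1,\dots,T$,

$$s_j(t)=z_j\,a_j(t)\,f_k(t)\quad(j\in C_k),\qquad y(t)=\sum_{j=1}^N m_js_j(t).\tag{1}$$

The amplitudes $a_j(t)$ are real, and the lags $z_j$ and oscillations $f_k(t)$ have modulus one. The vectors $m_j\in\mathbb R^P$ are the columns of $M$. With positive amplitudes, two sources of a cluster have a constant phase difference. For $K=1$, (1) is the model of [1].

We scale the columns to unit norm and set the first lag of each cluster to $1$. A *model* $\omega$ consists of the partition, $M$, and $z$. Models with given $N$ and $K$ form a manifold of dimension $NP-K$. A *state* $\sigma=(f,a)$ consists of the $K$ oscillations and $N$ amplitudes at one instant, and produces the observation

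$$y_\omega(\sigma)=\sum_{k=1}^K f_k\sum_{j\in C_k}z_ja_jm_j .$$

A *factorization* of the data $Y=[y(1)\cdots y(T)]$ is a model together with $T$ states that produce them.

We write $d_j=z_j^2$ and $D=\operatorname{diag}(d_j)$. The blocks of $M$ and $D$ belonging to $C_k$ are $M_k$ and $D_k$.

### B. Indeterminacies

Sources can be permuted or change sign, and a constant rotation can be moved between an oscillation and its lags. Two models are therefore called *equivalent* if, after a permutation of the sources, they have the same clusters, the same columns up to sign, and the same ratios $d_j/d_l$ within clusters. Each equivalence class is finite. Two factorizations are equivalent if, in addition, all contributions $m_js_j(t)$ agree.

"Generic" and "almost every" refer to Lebesgue measure on models and states. A generic statement holds with probability one under any joint density. Such a density may be supported on positive amplitudes, and may have any dependence across sources and time.

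## III. Identifiability

We first treat one cluster. For several clusters we identify the model and then the sources, and finally combine the results in a global theorem.

### A. One Cluster

The hypotheses of [1, Th. 4] do not imply uniqueness. Consider

$$Y=\begin{bmatrix}1&1\\ \mathrm i&2\mathrm i\end{bmatrix}=\begin{bmatrix}1&-1\\-1&2\end{bmatrix}\begin{bmatrix}2+\mathrm i&2+2\mathrm i\\1+\mathrm i&1+2\mathrm i\end{bmatrix}.$$

The rows of $Y$ are locked with lag $\pi/2$, which gives a factorization with $M=I$. The rows of the last matrix have ratios $(3+\mathrm i)/5$ and $(3+\mathrm i)/4$, so they are locked with lag $\arctan(1/3)$. Both factorizations have invertible mixing matrices and positive amplitude matrices of full rank. Repeating columns gives examples for every $T\ge2$.

Call the amplitude matrix $A=[a_j(t)]$ *split* if $\mathbb R^N=U_1\oplus U_2$, with both summands nonzero and every column of $A$ in $U_1\cup U_2$.

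*Theorem 1 (One cluster):* Let $K=1$, let $M$ have full column rank, and let $A$ have full row rank. All factorizations of $Y$ with $N$ sources in one cluster are equivalent if and only if the $d_j$ are distinct and $A$ is not split. Otherwise, there are inequivalent factorizations arbitrarily close to the given one.

*Proof:* See Appendix A. ■

An invertible $A$ is split. A matrix with $N+1$ columns of which any $N$ are independent is not. Hence $N+1$ samples are necessary and generically sufficient. Our condition is analogous to the nondecomposability condition of blind calibration [8], and the last step of the uniqueness proof is the eigenvector argument of [1, Th. 3].

### B. Identification of $M$ and $z$

Call the cluster sizes *admissible* if

$$2\le n_k\le P\ \text{ for all }k,\qquad N+K\le2P-1.\tag{2}$$

Say that $\omega'$ *covers* $\omega$ if $y_\omega(\sigma)$ lies in the range of $y_{\omega'}$ for all $\sigma$ in some nonempty open set.

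*Theorem 2 (Identifiability of the model):* Fix admissible sizes with $K\ge2$. For almost every model $\omega$ with these sizes, every model that covers $\omega$ and has $N'+K'\le N+K$ is equivalent to $\omega$.

*Proof:* See Appendices B and C. ■

The competing model may have any cluster sizes, lags, and rank. The proof starts by comparing tangent spaces, as is done for generic global rigidity [9] and tensor decompositions [10]. The normal vectors to the set of possible observations satisfy one bilinear equation for each locked pair of sources. We show that these equations span all the bilinear ones, and recover each pair from the points where its equation is singular.

### C. Identification of the Sources

When $N>P$, the sources cannot be found by inverting $M$. Synchrony determines them nevertheless.

*Theorem 3 (Identifiability of the sources):* Fix admissible sizes with $K\ge2$. For almost every $(\omega,\sigma)$, every state $\sigma'$ with $y_\omega(\sigma')=y_\omega(\sigma)$ gives the same source values as $\sigma$.

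*Proof:* See Appendix D. ■

### D. Global Identifiability

*Theorem 4 (Global identifiability):* Fix $P\ge2$ and any cluster sizes with $N\ge2$. For almost every model with these sizes and almost every sequence of $T$ states, the data (1) have the following properties.

1) If (2) holds and $T\ge NP-K+1$, every factorization with $N$ sources in $K$ clusters, of any sizes, is equivalent to the true one. If moreover $T\ge(N+K)P$, so is every factorization with $N'+K'\le N+K$.

2) If (2) fails, or if $T(2P-N-K)<NP-K$, there are inequivalent factorizations with the same clusters arbitrarily close to the true one.

*Proof:* See Appendix E. ■

For $P\ge4$, condition (2) implies $N\le2P-3$, and the sizes $(P-1,P-2)$ attain this bound. For example, four sensors generically separate a locked triple and a locked pair from 19 samples, and cannot do so from 17.

## IV. Discussion

One cluster allows at most $P$ sources, whereas two allow $2P-3$. The gain comes from the relative motion of the oscillations. Two clusters locked to each other form a single cluster, and genericity excludes this case.

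With $(N+K)P$ samples, neither $N$ nor $K$ has to be known, since the true factorization is the only one that minimizes $N+K$. The alternatives in part 2) of Theorem 4 are arbitrarily close to the truth. Imposing nonnegativity therefore does not remove them when the true amplitudes are positive.

The necessary and sufficient sample counts differ by one when $N+K=2P-1$. For $K\ge2$ and smaller $N+K$, we have not determined the exact count. For $K=1$, Appendix A recovers the model with one linear system and one eigendecomposition. For $K\ge2$, we give no efficient algorithm. Noise and phase jitter are not analyzed.

## V. Conclusion

For generic noiseless real mixtures, synchrony alone separates the sources exactly when (2) holds. This extends PLMF identifiability to unknown clusters with separate oscillations and, for $P\ge4$, to as many as $2P-3$ sources. For one cluster with full-rank factors, uniqueness is decided by an exact deterministic condition.

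## Appendix A
## Proof of Theorem 1

Since $Y$ has rank $N$, the mixing matrices of all factorizations with $N$ sources have the same column space. We may thus assume $P=N$. Put $H=M\operatorname{diag}(z)$.

*Sufficiency.* Consider the linear conditions

$$B\,\overline{y(t)}\in\mathbb C\,y(t),\qquad t=1,\dots,T,\tag{3}$$

on a complex matrix $B$. They say that every nonzero column of $A$ is an eigenvector of $H^{-1}B\bar H$. Group these columns by eigenvalue. The real spans of the groups form a direct sum equal to $\mathbb R^N$. As $A$ is not split, there is only one group. Hence the solutions of (3) are the multiples of $H\bar H^{-1}=MDM^{-1}$.

A second factorization supplies the solution $M'D'M'^{-1}$, which is therefore a nonzero multiple of $MDM^{-1}$. The eigenvalues are simple, so the models are equivalent. The sources are then given by $M^{-1}Y$.

*Necessity.* If $d_j=d_l$ with $j\ne l$, replace $m_l$ by $m_l+\varepsilon m_j$ and $s_j$ by $s_j-\varepsilon s_l$, and renormalize.

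Suppose instead that the $d_j$ are distinct and $A$ is split, with projections $E_1,E_2$ onto the summands. Put $H_\varepsilon=H(E_1+e^{\mathrm i\varepsilon}E_2)$ and

$$B_\varepsilon=H_\varepsilon\bar H_\varepsilon^{-1}=H(E_1+e^{2\mathrm i\varepsilon}E_2)\bar H^{-1}.$$

Since $B_\varepsilon\bar B_\varepsilon=I$, each eigenpair $(\mu,w)$ gives an eigenpair $(1/\bar\mu,\bar w)$. For small $\varepsilon$ there is exactly one eigenvalue near each $d_j$. It must have modulus one and a real eigenvector.

Thus $B_\varepsilon=M_\varepsilon\operatorname{diag}(z_\varepsilon)^2M_\varepsilon^{-1}$, with $M_\varepsilon$ real and $(M_\varepsilon,z_\varepsilon)\to(M,z)$. This identity says that $G_\varepsilon=(M_\varepsilon\operatorname{diag}(z_\varepsilon))^{-1}H_\varepsilon$ is real. Use the amplitudes $G_\varepsilon A$, and multiply $f(t)$ by $e^{-\mathrm i\varepsilon}$ for the columns in $U_2$. After normalization, this is a nearby factorization of $Y$. It is inequivalent for small $\varepsilon\ne0$, because $B_\varepsilon$ is not a multiple of $B_0$. ■

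## Appendix B
## Properties of Generic Models

### A. Tools

We use the dimension theory of semialgebraic sets [11]. In particular, a semialgebraic set with empty interior has lower dimension. A semialgebraic surjection onto an open set has a section that is smooth on a dense open subset. We also use two standard principles.

- *Counting.* Suppose each point of a $\delta$-dimensional family imposes $\rho$ independent linear conditions on $M$. For almost every $M$, the points whose conditions hold form a set of dimension at most $\delta-\rho$, which is empty if $\delta<\rho$.
- *Transversality.* If a family of maps is jointly a submersion, almost every member is transversal to a given manifold.

For complex algebraic families, both hold outside a proper algebraic set of matrices, and hence for almost every real matrix. Our conditions are invariant under column scaling, so we ignore normalization when applying them.

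*Lemma 1:* For any cluster sizes and almost every $(\omega,\sigma)$, the differential of $y_\omega$ at $\sigma$ has real rank $\min(N+K,2P)$.

*Proof:* By analyticity, one example suffices. Take the numbers $f_kz_j$ distinct up to sign, and one nonzero amplitude in each cluster. The image of the differential is spanned by the $K$ complex lines $\mathbb Cm_j$ of these sources and by the $N-K$ other vectors $f_kz_jm_j$. Place the former columns on separate coordinate axes and the latter two per further axis, as long as axes remain. This gives the stated rank. ■

### B. Normal Vectors

For any model, call a state *regular* if the differential has rank $N+K$. A *normal vector* at a regular state is a $\xi\in\mathbb C^P$ with $\operatorname{Im}(\xi^Tw)=0$ for every $w$ in the image of the differential. Equivalently,

$$b_j:=f_kz_j\,m_j^T\xi\in\mathbb R\quad(j\in C_k),\qquad\sum_{j\in C_k}a_jb_j=0\quad\text{for all }k.\tag{4}$$

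It is *full* if every cluster has a nonzero $b_j$. If $\omega$ has regular states, let $W(\omega)\subset\mathbb C^{2P}$ be the Zariski closure of the pairs $(\xi,\bar\xi)$ with $\xi$ normal.

(N1) *Any nonempty open set of regular states gives the same $W(\omega)$.* Indeed, the projector onto the normal space, multiplied by the Gram determinant of the differential, is analytic on the connected state space. A polynomial identity for normal vectors therefore extends from an open set to all regular states.

(N2) *If a full normal vector exists, then $\dim W(\omega)=2P-N+K$.* To see this, let $\mathcal E$ consist of the $(f,\xi)$ for which the vectors $f_kz_jm_j$ are independent over $\mathbb R$ and all $b_j$ are real. This is a real vector bundle of total dimension $K+2P-N$, and every normal vector comes from it. Near a full normal vector, the sums in (4) can be kept zero by a small change of $a$. So an open subset of $\mathcal E$ consists of full normal vectors. There $\xi$ determines $f$ up to signs, and the dimension follows.

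For the rest of this appendix, the sizes are admissible and $K\ge2$. Then

$$N\ge4,\qquad P\ge K+2,\qquad 2P-N\ge K+1,\qquad n_k\le P-2\ \ (k\ge2).$$

We assume that any $\min(P,N)$ columns of $M$ are independent, and that $d_j\ne\pm d_l$ for distinct sources of a cluster. Finitely many further genericity assumptions are made below. Each is semialgebraic and fails on a null set. A model satisfying all of them is called *good*. The other admissible models form a semialgebraic set of dimension less than $NP-K$.

For $\xi,\eta\in\mathbb C^P$, put

$$u=DM^T\xi,\qquad v=M^T\eta,\qquad q_{jl}=u_jv_l-u_lv_j .$$

Let $V(\omega)\subset\mathbb P^{P-1}\times\mathbb P^{P-1}$ be the scheme defined by the $q_{jl}$ with $j,l$ in a common cluster. For $\lambda\in(\mathbb C\setminus\{0\})^K$, put

$$\Lambda=\operatorname{diag}(\lambda_1D_1,\dots,\lambda_KD_K),\qquad L(\lambda)=\{(\xi,\eta):M^T\eta=\Lambda M^T\xi\}.$$

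From here on, spans are complex unless stated otherwise, and annihilators refer to the pairing $r^T\xi$.

*Lemma 2:* A good model has the following properties.

1) Almost every state is regular and has a full normal vector.
2) $W(\omega)$ is irreducible, and its points with $\xi,\eta\ne0$ have dense image in $V(\omega)$.
3) Every bilinear form in $(\xi,\eta)$ that vanishes on the points of $V(\omega)$ equals $v^T\Gamma u$, where $\Gamma=\operatorname{diag}(\Gamma_1,\dots,\Gamma_K)$ is skew-symmetric.
4) If such a form has zero differential at a point of $V(\omega)$ with $\xi,\eta$ independent, then $\Gamma u=\Gamma v=0$ there.

*Proof:* 1) Regularity follows from Lemma 1. Fix $z$ and a state with nonzero amplitudes and with the $f_kz_j$ distinct up to sign. The solutions of (4) form a real space of dimension at least $c=2P-N-K\ge1$.

If $\operatorname{Re}\xi$ and $\operatorname{Im}\xi$ are independent, then $M\mapsto M^T\xi$ maps onto $\mathbb C^N$. Since $n_k\ge2$, satisfying (4) with $b=0$ on a given cluster imposes at least $N+K+1$ real conditions. Generically, such $\xi$ form a set of dimension less than $c$.

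If $\xi$ is a multiple of a real vector, the first part of (4) leaves at most one $b_j$ nonzero, and the second part makes it zero. Such $\xi$ vanish if $N\ge P$. Otherwise they form a set of dimension $P-N+1<c$. Hence some solution is full, and Fubini's theorem gives 1).

2) A dependence among the $N$ equations of $L(\lambda)$ is an $x\ne0$ with $Mx=M\Lambda x=0$. If $x$ and $\Lambda x$ are independent, this imposes $2P$ conditions, while $([x],[\lambda])$ has only $N+K-2$ parameters. If they are dependent, $x$ has at most one nonzero entry per cluster, so $Mx\ne0$. Generically, therefore, the $L(\lambda)$ form a vector bundle $\mathcal L$, which is smooth and irreducible.

The map $(f,\xi)\mapsto((f_k^2)_k,\xi,\bar\xi)$ is a local diffeomorphism from $\mathcal E$ to the fixed set of the antiholomorphic involution

$$(\lambda,\xi,\eta)\mapsto(1/\bar\lambda,\bar\eta,\bar\xi)$$

of $\mathcal L$. Nonempty open subsets of that fixed set are Zariski dense. By 1) and the proof of (N2), $W(\omega)$ is the closure of $\bigcup_\lambda L(\lambda)$, and is irreducible.

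For each cluster, stratify the linearly dependent pairs of blocks of $(u,v)$ according to which of the two blocks vanish. The stratum where neither vanishes has codimension $n_k-1$, and the other three have larger codimension. For independent $\xi,\eta$, the map $M\mapsto(u,v)$ is onto. So, generically,

$$(\xi,\eta)\mapsto(u,v)\text{ is transversal, at independent pairs, to all products of strata.}\tag{5}$$

Every component of $V(\omega)$ has codimension at most $N-K$, because it lies in the preimage of a variety of that codimension. Off the diagonal, (5) shows that points with a vanishing block have larger codimension. On the diagonal, each $M_k^T\xi$ is zero or an eigenvector of $D_k$, so $\xi$ annihilates $N-K$ columns. These points form a set that is empty or has dimension at most $P-1-(N-K)$, which is again too small.

The remaining points are thus dense, and they come from $\mathcal L$. This proves 2). By (5), $V(\omega)$ also has codimension exactly $N-K$ and is generically reduced.

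3) We use two classical results. First, the quotient by the $2\times2$ minors of a $2\times n$ matrix of variables has a free resolution of length $n-1$, the Eagon–Northcott complex [12]. When the rows have bidegrees $(1,0)$ and $(0,1)$, its $i$th term, for $i\ge1$, has generators of bidegrees $(\alpha,\beta)$ with $\alpha,\beta\ge1$ and $\alpha+\beta=i+1$.

Second, let a module over a Noetherian ring be perfect of grade $g$. A free resolution of length $g$ remains a resolution under any Noetherian base change after which the module is nonzero and has grade at least $g$. The new module is again perfect [13, Th. 3.5].

Apply the second result locally to the tensor product of the $K$ Eagon–Northcott complexes. It follows that $V(\omega)$ is Cohen–Macaulay, hence reduced, and that its ideal sheaf has a resolution

$$0\to F_{N-K}\to\dots\to F_2\to F_1\to\mathcal I\to0 .$$

Here $F_1$ has one summand $\mathcal O(-1,-1)$ for each minor $q_{jl}$.

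Let $\mathcal O(-\alpha,-\beta)$ be a summand of $F_i$ with $i\ge2$. If $\alpha=1$, only one cluster contributes to it, so $2\le\beta\le P-1$. The case $\beta=1$ is symmetric. Otherwise $\alpha,\beta\ge2$ and $\alpha+\beta\le N<2P$. In every case one of $\alpha,\beta$ lies in $[2,P]$. By the Künneth formula, $\mathcal O(1-\alpha,1-\beta)$ has no cohomology. Hence $H^0(F_1(1,1))\to H^0(\mathcal I(1,1))$ is an isomorphism, which is 3).

4) As a function of $(u,v)$, the form vanishes on the product of strata through the point. Its differential annihilates the tangent space of that product and, by hypothesis, the image of the map in (5). By (5), the differential is zero. ■

### C. Singular Points of a Pair Equation

Fix distinct $j,l\in C_k$, and let $\Pi=\operatorname{span}(m_j,m_l)$. Let $\Delta$ be the set of independent pairs $(\xi,\eta)\in\bigcup_\lambda L(\lambda)$ such that both vectors annihilate $\Pi$. These are points of $V(\omega)$ where $q_{jl}$ has zero differential. Let $R$ be the span of the columns outside $C_1$.

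*Lemma 3:* Let $\omega$ be good. Suppose $r$ is annihilated by every $\xi$ occurring in $\Delta$, or by every $\eta$. Then $r\in\Pi$ in each of these cases:

a) $k=1$ or $n_1\le P-2$;

b) $k\ge2$, $n_1\ge P-1$, and $r\in R$.

*Proof:* We treat $\xi$. For $\eta$, replace $\Lambda$ by $\Lambda^{-1}$.

Let $\tilde L(\lambda)$ be the subspace of $L(\lambda)$ where both vectors annihilate $\Pi$. Its dimension is at least $2P-N-2\ge1$. For generic $\lambda$ the diagonal entries of $\Lambda$ are distinct. A dependent pair then has $M^T\xi$ supported on at most one index, so it lies in one of finitely many subspaces. These subspaces are zero if $N>P$. They are proper if $N\le P$, since then $N-2\ge2$ entries of $M^T\xi$ are arbitrary. So independent pairs are dense in $\tilde L(\lambda)$, and $r^T\xi$ vanishes on all of it.

Delete the indices $j,l$, and denote reduction modulo $\Pi$ by a tilde. Then $\tilde M$ is a generic $(P-2)\times(N-2)$ matrix. The form $r^T\xi$ is a combination of the equations of $\tilde L(\lambda)$. Thus, for generic $\lambda$, there is an $x$ with

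$$\tilde Mx=0,\qquad\tilde M\Lambda x=\tilde r.\tag{6}$$

In case a), let $Z=\ker\tilde M$. In case b), let $Z$ consist of the $x\in\ker\tilde M$ whose block $x_1$ on $C_1$ satisfies $M_1D_1x_1\in R$. In both cases, (6) implies $x\in Z$.

No nonzero vector of $Z$ is supported on two indices, or inside one cluster. This follows from the independence of the columns, except for $C_1$ in case b). There we must exclude an $x_1\ne0$ with $M_1x_1\in\Pi$ and $M_1D_1x_1\in R$. An eigenvector of $D_1$ violates the first condition. Any other $x_1$ imposes $(P-2)+(P-\dim R)\ge P$ conditions on $M_1$, whereas $[x_1]$ has at most $P-1$ parameters. So generically there is none.

We claim that $\tilde M\Lambda$ is injective on $Z$ for all $\lambda\in\mathbb C^K$ outside a set of codimension at least two. Consider a nonzero kernel vector $x$.

- If $x$ and $\Lambda x$ are independent, counting bounds the dimension of the set of such $\lambda$ by $K+N-3-2(P-2)\le K-2$.
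- If $\Lambda x=\mu x$ with $\mu\ne0$, then $x$ has at most one nonzero entry per cluster. It must involve three clusters, which imposes two equations on $\lambda$.
- If $\Lambda x=0$, then $x$ involves two clusters, so two coordinates of $\lambda$ vanish.

This proves the claim. The solution $x(\lambda)\in Z$ of (6) is therefore a rational function. It is regular wherever the map is injective, since it is given there by a local left inverse. A rational function regular outside codimension two is a polynomial. But $x(\lambda)$ is homogeneous of degree $-1$. Hence $x=0$ and $\tilde r=0$. ■

### D. A Cluster of Size $P-1$ or $P$

*Lemma 4:* Let $\omega,\omega'$ be good, with the same $N$ and $K$ and with $V(\omega)=V(\omega')$. Suppose that $n_1\ge P-1$ and that their first clusters have the same columns, up to sign, and the same ratios $d_j/d_l$. Then $R=R'$.

*Proof:* Both spaces have dimension $N-n_1$, so it suffices to prove $R\subset R'$.

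*Case $n_1=P-1$.* Choose $\nu\ne0$ with $M_1^T\nu=0$. Let $j\ne l$ lie in a common cluster other than $C_1$. The numbers $\nu_j=m_j^T\nu$ and $\nu_l=m_l^T\nu$ are nonzero.

Expand $q_{jl}$ by Lemma 2.3) for $\omega'$. The term of the first cluster vanishes when $\xi=\nu$, and also when $\eta=\nu$. The coefficient vectors of the two resulting linear forms therefore satisfy

$$d_j\nu_jm_l-d_l\nu_lm_j\in R',\qquad d_j\nu_lm_j-d_l\nu_jm_l\in R'.$$

Since $d_j^2\ne d_l^2$, both $m_j$ and $m_l$ lie in $R'$.

*Case $n_1=P$.* Choose coordinates with $M_1=I$. For $k\ge2$, define the $n_k\times3$ matrix

$$\Psi_k(\xi)=\big[\,D_kM_k^TD_1^{-1}\xi,\ \ M_k^T\xi,\ \ D_k^{-1}M_k^TD_1\xi\,\big].$$

Consider three manifolds of such matrices: $\mathcal A_k$, where the middle column is zero; $\mathcal B_k$, where the rank is one; and $\{0\}$. Their codimensions are $n_k$, $2n_k-2$, and $3n_k$.

If $\xi$ has at least three nonzero coordinates, then $D_1^{-1}\xi,\xi,D_1\xi$ are independent. So, for good $\omega$, we may assume that $\Psi=(\Psi_2,\dots,\Psi_K)$ is transversal at all such $\xi$ to every product of these manifolds.

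Let $X$ be the annihilator of $R'$. It has dimension $e=2P-N\ge K+1$ and codimension $\sum_{k\ge2}n_k$. Every nonzero $\xi\in X$ has at least three nonzero coordinates, since otherwise it would annihilate $P$ columns of $M'$.

For such $\xi$, the pairs $(\xi,D_1\xi)$ and $(D_1^{-1}\xi,\xi)$ lie in $V(\omega')=V(\omega)$. So the middle column of $\Psi_k(\xi)$ forms a dependent pair with each outer column, and $\Psi_k(\xi)\in\mathcal A_k\cup\mathcal B_k$.

Let $J$ be the set of $k\ge2$ with $\Psi_k(X)\not\subset\mathcal A_k$. If $J$ is empty, then $X$ annihilates $R$, and we are done. Suppose it is not. A dense open subset of $X$ maps into $\prod_{k\notin J}\mathcal A_k\times\prod_{k\in J}\mathcal B_k$. Comparing codimensions gives $n_k=2$ for all $k\in J$.

Fix $k\in J$. If $\dim\Psi_k(X)\le2$, the kernel of $\Psi_k$ on $X$ has dimension at least $e-2\ge1$. Transversality to products with $k$th factor $\{0\}$ bounds this dimension by $e-4$, a contradiction. A linear space of matrices of rank at most one has a common row space or a common column space. Dimension at least three leaves only the latter. Hence, on $X$,

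$$\Psi_k(\xi)=p_k\,\alpha_k(\xi)^T,$$

with a fixed nonzero $p_k\in\mathbb C^2$ and a linear map $\alpha_k:X\to\mathbb C^3$. Choose $w_k\ne0$ with $w_k^Tp_k=0$.

The $n_k$ middle entries of $\Psi_k$ for $k\notin J$, and the three entries of $w_k^T\Psi_k$ for $k\in J$, all vanish on $X$. They outnumber the codimension of $X$. So some nontrivial combination $\varphi$ of these entries vanishes on $\Psi(\mathbb C^P)$. Write its part for $k\in J$ as $w_k^T\Psi_kc_k$, with $c_k\in\mathbb C^3$.

As $|J|<e$, some nonzero $\xi\in X$ has $\alpha_k(\xi)^Tc_k=0$ for all $k\in J$. Consider the product through $\Psi(\xi)$ with factors $\mathcal A_k$ for $k\notin J$, and $\mathcal B_k$ or $\{0\}$ for $k\in J$. Tangent vectors to $\mathcal B_k$ have the form $\dot p\,\alpha_k^T+p_k\dot\alpha^T$. Thus $\varphi$ annihilates the tangent space of this product, as well as the image of $\Psi$. This contradicts transversality. ■

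## Appendix C
## Proof of Theorem 2

*Step 1: Good models with the same $N$, $K$, and $W$ are equivalent.*

Let $\omega,\omega'$ be such models. By Lemma 2.2), $V(\omega)=V(\omega')$. Fix $j\ne l$ in a cluster of $\omega$, with $\Pi$ and $\Delta$ as above. Lemma 2.3) for $\omega'$ gives $q_{jl}=v'^T\Gamma u'$. Let $U_h$ be the range of $\Gamma_h$.

By Lemma 2.4) for $\omega'$, at every point of $\Delta$ the vector $\xi$ annihilates $M'_hD'_hU_h$, and $\eta$ annihilates $M'_hU_h$. In case a) of Lemma 3, it follows that

$$M'_hU_h\subset\Pi,\qquad M'_hD'_hU_h\subset\Pi\qquad\text{for all }h.\tag{7}$$

We claim that (7) *matches* the pair: up to sign, $m_j$ and $m_l$ are columns of one cluster of $\omega'$, with the same ratio $d_j/d_l$.

If $\Gamma_h\ne0$, then $\dim U_h\ge2$ by skew-symmetry. Since $M'_h$ is injective, (7) gives $\dim U_h=2$ and $D'_hU_h=U_h$. The diagonal entries of $D'_h$ are distinct, so $U_h$ is a coordinate plane. Thus two columns $m'_{j'},m'_{l'}$ of that cluster span $\Pi$. Any four columns of $M'$ are independent, so this happens for only one $h$, and $q_{jl}=\gamma q'_{j'l'}$ with $\gamma\ne0$. Setting $\eta=\xi$ gives

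$$(d_j-d_l)(m_j^T\xi)(m_l^T\xi)=\gamma(d'_{j'}-d'_{l'})(m_{j'}'^T\xi)(m_{l'}'^T\xi).$$

Unique factorization identifies the columns. Comparing coefficients in $q_{jl}=\gamma q'_{j'l'}$ then identifies the ratio, which proves the claim.

If $n_1\le P-2$, all pairs are now matched. If $n_1\ge P-1$, the pairs of $C_1$ are matched. So $C_1$ is contained in a cluster of $\omega'$, which by its size is $C'_1$. Exchanging the two models shows that these clusters coincide, and Lemma 4 gives $R=R'$.

For a pair outside $C_1$, case b) of Lemma 3 then gives (7) for $h\ge2$. Subtracting these terms from $q_{jl}$ shows that $M'_1\Gamma_1D'_1M_1'^T$ has its column and row spaces in $\Pi$. These spaces are $M'_1U_1$ and $M'_1D'_1U_1$, so (7) holds for $h=1$ too. Again all pairs are matched.

Every source belongs to a pair. The matching is therefore a bijection of the $N$ columns that sends clusters into clusters. Both models have $K$ clusters, so they are equivalent.

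*Step 2: A model that covers a good model is admissible.*

Let $\omega$ be good, and let $\omega'$ cover it with $N'+K'\le N+K$. On some open set of regular states there is a smooth map $\phi$ with $y_{\omega'}\circ\phi=y_\omega$. Since $y_\omega$ has rank $N+K$, we get $N'+K'=N+K$. Moreover, $\phi$ is a local diffeomorphism onto regular states of $\omega'$, and corresponding states have the same normal vectors. By (N1),

$$W(\omega')=W(\omega).\tag{8}$$

No nonzero form $r^T\xi$ vanishes on $W(\omega)$. If $n_1\ge3$, this follows from Lemma 3 applied to the three pairs formed by three sources of $C_1$, whose planes have zero intersection. If $n_1=2$, apply it to the pairs $C_1$ and $C_2$.

Since $W(\omega)$ is irreducible, $\prod_j m_j'^T\xi$ does not vanish on it. So $\omega'$ has a full normal vector. By (N2) and (8), $N'-K'=N-K$. Hence $N'=N$ and $K'=K$.

Suppose a cluster of $\omega'$ had a single source $j$. Then the image of the differential at every regular state would contain $\mathbb Cm'_j$. Suppose a cluster had more than $P$ sources. The real span of its vectors $z'_jm'_j$ would have dimension above $P$, and so would contain a complex line. That line too would lie in all these images. Either case gives a nonzero form $r^T\xi$ vanishing on $W(\omega')$, which is impossible. So $\omega'$ is admissible.

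*Step 3: Competitors that are not good can be discarded.*

If $\omega'$ is good, Step 1 applies. Otherwise, $\omega'$ lies in a semialgebraic set of dimension less than $NP-K$. By (8) and Step 1, all good models covered by a given $\omega'$ are equivalent, so there are finitely many of them. Covering is a semialgebraic relation. The good models covered by some such $\omega'$ therefore form a set of dimension less than $NP-K$. Every good model outside this null set satisfies the theorem. ■

## Appendix D
## Proof of Theorem 3

Let $\omega$ be good. The states for which the conclusion fails form a semialgebraic set. Suppose it has nonempty interior. On some open set of regular states, we can then choose $\sigma'=\phi(\sigma)$ smoothly, with the same observation and different sources. As in Step 2 above, $\sigma$ and $\sigma'$ have the same normal vectors.

By Lemma 2.1), some such $\sigma$ has a full normal vector. Applying (4) at both states gives $f'_k=\pm f_k$ for every $k$. Absorb the signs into $a'$. Then

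$$\sum_k\sum_{j\in C_k}(a_j-a'_j)\,f_kz_jm_j=0 .$$

Regularity gives $a'=a$. The sources are therefore equal, a contradiction. ■

## Appendix E
## Proof of Theorem 4

*Part 1).* If $K=1$, then $N\le P$ and $T\ge N+1$, so Theorem 1 applies generically. Also, $\operatorname{rank}Y=N$ forces $N'\ge N$. Thus $N'+K'\le N+1$ implies $(N',K')=(N,1)$.

Let $K\ge2$, and fix $\omega$ as in Theorems 2 and 3. Fix $(N',K')$ with $N'+K'\le N+K$. For each inequivalent $\omega'$ of this type, let $S(\omega')$ be the set of states $\sigma$ such that $y_\omega(\sigma)$ lies in the range of $y_{\omega'}$. By Theorem 2, it has dimension at most $N+K-1$. Hence

$$\dim\bigcup_{\omega'}S(\omega')^T\le N'P-K'+T(N+K-1).$$

This is less than $T(N+K)$ when $T>N'P-K'$. Each of the two stated bounds on $T$ ensures this for the competitors to which it applies. So, for almost every sequence of states, every such competitor has a model equivalent to $\omega$. It can be rewritten with the model $\omega$, and Theorem 3 then identifies its sources at each instant.

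*Part 2).* In each case below we obtain a continuum of factorizations through the true one. Generically the equivalence class of a factorization is finite, so this proves the claim.

- *$N+K\ge2P$.* By Lemma 1, $y_\omega$ is a submersion at each of the $T$ states. By the implicit function theorem, every nearby model reproduces the data with nearby states.

- *Some cluster is a singleton $\{j\}$.* Choose $l\ne j$. Replace $m_l$ by $m_l+\varepsilon m_j$ and $s_j$ by $s_j-\varepsilon s_l$, and renormalize. Any complex sequence is a valid one-source cluster.

- *Some cluster has more than $P$ sources.* Choose in it an index $j$ and a set $I$ of $P$ other indices. Write $z_l=e^{\mathrm i\theta_l}$. The equation
$$\sum_{l\in I}x_l\sin(\theta_l-\theta_j-\varepsilon)\,m_l=\sin(\varepsilon)\,m_j$$
has a real solution $x=O(\varepsilon)$. Then $z_jm_j+\sum_{l\in I}x_lz_lm_l$ equals $z_je^{\mathrm i\varepsilon}$ times a real vector. Use this lag and this vector for source $j$, replace $a_l$ by $a_l-x_la_j$ for $l\in I$, and renormalize. The data are unchanged.

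- *$T(2P-N-K)<NP-K$.* The factorization has $NP-K+T(N+K)>2PT$ real parameters. The map from parameters to data has locally constant rank almost everywhere, and its fibers there have positive dimension. ■
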